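# Dynamic traffic with periodic demand on fixed routes: how far a periodic planning horizon can underestimate delay

Claude

*Autonomous unpublished manuscript*

**Abstract** A periodic planning horizon presumes that traffic repeats when demand does. This paper tests that premise for first-in-first-out point queues in continuous time, with fixed routes and mean flows below capacity. For any prescribed load, however small, we construct networks with $O(n)$ arcs and routes in which every solution with the period $T$ of the demand has mean trip time $O(T)$. Yet, from every initial state, extra trips of arbitrarily small total volume suffice to drive the traffic into a permanent regime with an exponentially long period and mean trip time $\Omega(2^nT)$. If some lightly used arcs may have long free-flow times, this happens from an empty network with no extra trips. Conversely, for every network with free-flow times at most $T$, we give an explicit bound on long-run waiting times. It holds at all loads below one and is at most exponential in a polynomial of the input length.

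**Keywords** Dynamic traffic assignment · Periodic planning horizon · First-in-first-out queues · Delay bounds

## 1 Introduction

A dynamic traffic assignment model must specify what is on the road when the planning horizon begins. Many models in the tradition of Merchant and Nemhauser [13] start from an empty network. Nahapetyan and Lawphongpanich [15] instead close the horizon into a circle of length $T$, so that the cars present at the end of a day are also present at its start. They minimize total travel time over such solutions and prove feasibility when the routes can be chosen to form an acyclic subgraph. The meaning of this optimum rests on a premise: a plan that is repeated every day produces the traffic computed on the circle, or at least traffic of similar cost.

Some earlier work supports the premise. Muralidharan et al. [14] prove that an undersaturated queueing network with periodic data and fixed turning fractions has a unique periodic trajectory, which attracts all others. Their proof uses a monotonicity property that is lost when cars keep their own routes and queues are first-in-first-out (FIFO). For FIFO queues with fixed routes, Bramson [5] proves convergence when demand is constant and below capacity. Cominetti et al. [8] obtain a steady state for user equilibria with one origin-destination pair and constant demand within capacity.

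Negative results typically use an additional mechanism. FIFO networks can be unstable at arbitrarily low load when an adversary switches the sources on and off [1, 2]. Adversarial demand also causes exponential delays under several stable priority rules [3]. Oscillations can result from spillback [11], or from flow control combined with priorities [4]. The delays of periodic flows in FIFO networks have been studied by simulation (see, e.g. [16]).

This paper shows that the premise can fail by an exponential factor with ordinary FIFO queues and periodic demand. Theorem 2 constructs lightly loaded networks that collect their daily demand into ever longer and larger platoons. The periodic model reports a mean trip time of a constant number of days, while the traffic settles into a regime in which the mean trip takes exponentially many days. Since a periodic solution is itself a possible evolution, a statement covering every initial state needs a perturbation. An arbitrarily small total volume of extra trips is enough. A variant with some long arcs needs none when started empty. The failure occurs for plans that the periodic model rates within a factor $1+\varepsilon$ of the system optimum. With unit capacities, the delay still exceeds every polynomial in the size of the instance.

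Theorem 3 limits the failure. If free-flow times are at most $T$, long-run waiting times are at most $TR^{O(d^2\ln 2g)}$. Here $d$ is the largest number of arcs on a route, $g$ is the largest in-degree, and $R$ is the number of arcs times the ratio of the largest capacity to the smallest spare capacity or mean route flow. Fluid-limit arguments [9, 10] yield boundedness without explicit constants, and the explicit bound of Charny and Le Boudec [6] for general networks needs loads below $1/(d-1)$. To our knowledge, Theorem 3 is the first explicit bound for periodic demand on general FIFO networks at all loads below one. Its proof uses Bramson's entropy function. The use of one flow to hold back another in Theorem 2 is familiar from [1–4].

All results concern continuous time, fixed routes and the point queue of Vickrey [17]. Such an arc consists of two pieces in series whose travel times depend only on the number $x$ of cars on them, namely $x/c$ and a constant. We make no claim about the discretization in [15], which also requires strictly positive travel times.

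Section 2 states the model and describes its periodic solutions. Section 3 constructs the networks with exponential delay, Sect. 4 proves the upper bound, and Sect. 5 concludes.

## 2 Periodic planning horizon and daily repetition

Consider a directed network with $m$ arcs. Arc $a$ has a capacity $c_a>0$ and a free-flow time $\theta_a\ge0$, and every directed cycle has positive total free-flow time. Cars form a fluid. A car entering arc $a$ joins a FIFO queue served at rate $c_a$ and then travels for $\theta_a$ time units.

A *plan* is a finite set of simple paths, called routes, with bounded, measurable, $T$-periodic departure rates $h_p\ge0$. Let $f_p>0$ be the mean of $h_p$, and let $f_a=\sum_{p\ni a}f_p$. The *load* $f_a/c_a$ of every arc is assumed to be less than one.

*Class* $k=(p,j)$ consists of the cars of route $p$ at its $j$th arc, and we put $f_k=f_p$. Let $U_k$ and $V_k$ be its cumulative arrivals at and departures from the queue. For one arc, we drop the index $a$ and write $U$ and $V$ for the sums over its classes. The queue length is $q=U-V$, and for $\tau\le t$,

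$$V(t)=\min\{V(\tau)+c(t-\tau),\ \widehat V(t)\},\qquad \widehat V(t)=\min_{\tau\le s\le t}\,[U(s)+c(t-s)].\tag{1}$$

FIFO means that $V_k(t+q(t)/c)=U_k(t)$.

An *initial state* places a finite volume of cars on the routes at time zero. These cars either wait in a given order or travel on arcs, which they leave at given bounded rates within the free-flow time. The subsequent evolution is the *loading* (cf. [7]). It is uniquely determined: advance time in steps of the smallest positive free-flow time, and treat each zero-time arc before its successors. At most $f_at+O(1)$ cars reach arc $a$ by time $t$. Hence

$$\text{every queue is empty at arbitrarily late times.}\tag{2}$$

A *periodic solution* is a loading whose flow rates and queues have period $T$. For a loading with any period, the *mean trip time* is the average travel time of the cars departing in one period. For a periodic solution, this is the objective of [15] divided by the total demand.

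The first two lemmas are elementary facts about one queue. Given $\tau\le t$, choose $\sigma\in[\tau,t]$ with $U(\sigma)=\widehat V(t)$ and set $\widehat V_k(t)=U_k(\sigma)$.

**Lemma 1** *(a) We have $\sum_k|V_k(t)-\widehat V_k(t)|\le q(\tau)$. The sum is zero if the queue is empty at some time in $[\tau,t]$.*

*(b) If two families of inflows satisfy $\sum_k|U_k-U_k'|\le e$ on $[\tau,t]$, then $\sum_k|\widehat V_k(t)-\widehat V'_k(t)|\le3e$.*

*Proof* The numbers $V_k(t)$ and $\widehat V_k(t)$ count the cars of class $k$ in two initial segments of the same order. The sum in (a) therefore equals $\widehat V(t)-V(t)$, which is at most $q(\tau)$ by (1). If the queue is empty at a time in $[\tau,t]$, applying (1) from that time gives $V(t)\ge\widehat V(t)$.

For (b), note that $|\widehat V(t)-\widehat V'(t)|\le e$. Since every $U_k$ is nondecreasing,

$$\sum_k|U_k(\sigma)-U_k'(\sigma')|\le|U(\sigma)-U(\sigma')|+e\le|\widehat V(t)-\widehat V'(t)|+2e\le 3e.\qquad\square$$

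**Lemma 2** (cf. [12, 14]) *A queue whose inflow rates have period $L$ and total mean $f<c$ has exactly one $L$-periodic evolution, and $q\le fL$ in it. If another evolution eventually has the same inflow rates, it eventually has the same queue length and outflow rates.*

*Proof* The function $q(t)=\max_{s\le t}[U(t)-U(s)-c(t-s)]$ gives a periodic evolution. Because $f<c$, the maximum is attained in $[t-L,t]$, so $q\le fL$. Two queue lengths with the same inflow remain ordered. The larger one reaches zero, and the evolutions agree from then on. □

**Theorem 1** *Every plan has a periodic solution. In any periodic solution, no car waits longer than $(f_a/c_a)T$ at arc $a$. If the routes form an acyclic subgraph, the periodic solution is unique and every loading coincides with it after a finite time.*

*Proof* For the classes $(p,j)$ with $j\ge2$, consider all nondecreasing functions $U_k$ with Lipschitz constant $\max_ac_a$ that satisfy $U_k(0)=0$ and $U_k(t+T)=U_k(t)+f_kT$. These families form a nonempty compact convex set in the uniform norm. Together with the departure rates, each family determines periodic outflows $V_k$ by Lemma 2. Replace $U_{(p,j+1)}(t)$ by

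$$V_{(p,j)}(t-\theta_a)-V_{(p,j)}(-\theta_a),$$

where $a$ is the $j$th arc of $p$. This maps the set into itself, and the map is continuous by Lemma 1 with $\tau=t-T$. Schauder's theorem gives a fixed point, which is a periodic solution. The remaining statements follow from Lemma 2, applied in topological order in the acyclic case. □

Thus, the periodic model never reports a wait of more than one day at an arc, and it is correct on acyclic networks.

## 3 Networks with exponential delay

The construction repeats one stage. A stage multiplies the period of its input by a large number $K$ and passes on $1/128$ of the flow. The essential point is that this fraction does not depend on $K$, so platoons grow by the factor $K/128$.

Fix $\rho\in(0,1)$ and an integer $N\ge2000/\rho$. We describe networks by listing arcs and giving routes as sequences of distinct arcs. Free-flow times are zero unless stated otherwise. To obtain a graph, give the arcs disjoint end nodes. Whenever $b$ follows $a$ on a route, join them by a zero-time connector of capacity $c_a$. Its load is at most that of $a$. By (2), it eventually has no queue, so connectors can be ignored.

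A *pulse* is a flow of constant rate on an interval. A *comb* with slot $\sigma$ and height $H$ consists of $N$ flows, called teeth. For some common time origin, tooth $j\in\{0,\dots,N-1\}$ has rate $H$ on $[j\sigma,(j+1)\sigma]+N\sigma\mathbb Z$ and rate zero elsewhere.

A *device* is a finite collection of arcs and *streams*. A stream is a fixed fraction of one tooth of an input comb, sent along a fixed sequence of distinct arcs. The fractions taken from a tooth sum to at most one. FIFO preserves the ratio of proportional flows, so splitting a stream further along simply subdivides it. A device *produces* a comb if, eventually, each tooth of that comb is a sum of stream outflows, each proportional to the tooth. Multiplying all rates and capacities by one constant does not change any travel time. We describe devices in units in which the input comb has slot and height one.

For an integer $s$ and a real $b>s$, the *gate* $[s,b]$ of capacity $c$ is an arc that receives a multiple of a tooth, with rate $c(b-s+1)$ on $[s-1,s]+N\mathbb Z$. This flow occupies the exit during $[s-1,b]$ and then leaves the network. A further volume $v$ arriving during $[s,b]$, whatever its shape, leaves as a pulse of rate $c$ on $[b,b+v/c]$. Flow of rate at most $c$ that avoids the busy interval is not delayed.

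For arcs outside cycles, it suffices by Lemma 2 to exhibit a periodic evolution. The only cycles occur in the following device, the *doubler*.

**Lemma 3** *There are $\delta_0>0$ and a device with rational capacities and fractions, loads at most $\rho/2$, and a distinguished arc $E_3$, such that the following holds. One arc has positive free-flow time, which may be any $\theta\in(0,1/4]$, and every cycle contains it. Suppose that the input is eventually a comb with slot and height one. Then either the device produces a comb with slot $2$ and height $\delta_0$, or there is a time at which each of the following changes makes it do so:*

*(i) sending any sufficiently small positive volume of extra cars through $E_3$;*

*(ii) switching on any sufficiently small positive constant flow through $E_3$.*

*The time origin of the output is a fixed integer modulo $N$.*

*Proof* We use arbitrary multiples of teeth and scale the device down at the end. Times are read modulo $N$. Put $N'=N-666$. The first part of the device has the following arcs and flows.

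| Arc | Capacity | Flow taken from the comb |
|---|---|---|
| $E_1,E_2,E_3$ | $1$ | rate $1$ on $[0,34]$ |
| $W$ | $4$ | rate $4$ on $[13,36]$ |
| $S$ | $1$ | rate $40$ on $[36,55]$ |
| $C_j$, $1\le j\le N'$ | $N'$ | rate $2N'$ on $[34+j,35+j]$, then rate $N'$ on $[35+j,800+j]$ |

Arc $S$ has free-flow time $\theta$. The three flows in the first row, called *reference flows*, continue to $W$. The other flows in the table use one arc each. In addition, a *signal* enters $W$ at rate one on $[36,37]$ and follows $W,S,C_1,\dots,C_{N'},E_1,E_2$. Label each signal car by the volume $z\in[0,1]$ of the same period's signal ahead of it.

*The initial state clears.* The reference flows reach $W$ at total rate at most three. The queue at $W$ therefore grows only during $[13,36]$, by at most $69$, and drains at rate at least one outside $[13,37]$. By (2), it is eventually empty at time $13$ of every period and never exceeds $69$. Every late signal car then leaves $W$ at a time $t\in[36,55]$.

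Apply (2) successively to $S,C_1,\dots,C_{N'}$. Eventually each of these arcs is empty when its flow in the table begins. Car $z$ then leaves the queue of $S$ at time $36+40(t-36)+z\le797$. It enters $C_j$ during $[35+j,800+j]$ and waits there for $1+z/N'$. Measured from the start of the next period, it reaches $E_1$ at time

$$-630+40(t-36)+2z+\theta\in[-630,133].\tag{3}$$

The reference rate equals the capacity of $E_1$ and $E_2$, and each signal has volume one. These queues are thus eventually at most one, and all reference flows reach $W$ during $[0,35]$.

*A recursion in one variable.* In a late period, let $\zeta$ be the volume other than reference flow that leaves $E_1,E_2,E_3$ during $[0,13]$. Without extra cars, $\zeta\le2$. All three arcs discharge at rate one during this interval, so a reference volume of $63+\zeta$ reaches $W$ after time $13$. This is the queue at $W$ at time $36$. Car $z$ consequently leaves $W$ at time $36+(63+\zeta+z)/4$.

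By (3), the signal reaches $E_1$ in the next period as a pulse on $[x,x+12]$, where $x=10\zeta+\theta\in[0,21]$. Car $z$ waits for $z$ time units at each of $E_1$ and $E_2$. The signal therefore leaves them as pulses on $[x,x+13]$ and $[x,x+14]$. The following value of $x$ is

$$x'=\Gamma\,(13-x)_++\kappa,\qquad \Gamma=10\Big(\frac1{13}+\frac1{14}\Big)=\frac{135}{91}.\tag{4}$$

Here $\kappa=\theta+10\epsilon$, and $\epsilon$ is the extra volume leaving $E_3$ during $[0,13]$. The derivation remains valid for the small changes below, for which $\kappa\le1/2$.

The map (4) has a unique fixed point $x^*=(13\Gamma+\kappa)/(1+\Gamma)<13$. While $x<13$, its distance from $x^*$ is multiplied by $\Gamma>1$ in each period. If $x\ne x^*$, the sequence therefore reaches $[13,\infty)$. It then alternates between $\kappa$ and $\Gamma(13-\kappa)+\kappa\in(19,20)$.

Suppose that $x=x^*$. A small extra volume entering $E_3$ during $[0,1]$ of one period moves $x$ off the fixed point. A small constant rate $\beta$, started at the beginning of a period, gives $\epsilon=13\beta/(1+\beta)$ from then on and moves the fixed point off $x$. In both cases the alternation follows.

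*Forming the comb.* The signal now leaves $E_2$ at rate $1/14$, alternately within $[0,15]$ and within $[19,34]$. Send it through the unit-capacity gates $[18,35]$ and $[b,b+1]$ for $b=35,\dots,N-2$. The early signal is unaffected, and the late one becomes a pulse on $[N-1,N]$. The gate $[-1,15]$ of capacity one joins this pulse to the next early signal. The result is one pulse on $[15,17]$ in every second period.

Split it into $N$ equal parts. Delay part $j$ by $2j$ using $j$ gates of the form $[s,s+2]$ and capacity $1/N$. These parts form a comb with slot two and origin $15$ modulo $N$. Every arc has load at most $800/N\le\rho/2$. □

Doublers alone are not enough, because they discard almost all of their flow. We use their output only to steer a much larger flow. The next lemma shows how a small flow, the *pilot*, can displace a large one while hardly being spread out itself.

**Lemma 4** *Let $0<\Delta,\ell\le1$. Suppose that an arc of capacity $r$ is empty at time zero and receives three flows: a pulse of rate $r$ on $[0,1]$, a pilot of volume $r\Delta$ within $[0,\ell]$, and a flow of volume $r$ and rate at most $r$ within $[1,2+\Delta]$. Then the first flow leaves within $[0,1+\Delta]$ at rate at most $r$, the pilot leaves within $[0,\ell+\Delta]$, and the third flow leaves as a pulse of rate $r$ on $[1+\Delta,2+\Delta]$.*

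*Proof* The volume arriving by time $t\le1$ lies between $rt$ and $r(t+\Delta)$. For $1\le t\le2+\Delta$, at most $r(2+\Delta-t)$ of the total volume $r(2+\Delta)$ is still to come, so at least $rt$ has arrived. The arc thus discharges at rate $r$ throughout $[0,2+\Delta]$. All three claims follow from FIFO. □

**Lemma 5** *For every power of two $K\ge2$, there is a device with rational capacities and fractions and loads at most $\rho/2$ that consists of $\log_2K$ doublers in series followed by an acyclic part. If its input is eventually a comb with slot and height one, and all its doublers produce their combs, then it produces a comb with slot $K$ and height $1/128$.*

*Proof* Half of the input drives the doublers, each scaled to its own input. They produce a comb with slot $K$ and some height $\delta>0$. Its origin is known up to a multiple of $N$. A shift by such a multiple leaves the input comb unchanged, so we may regard the origin as known. For a large integer $M$, chosen below, set

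$$L=KN,\qquad \Delta=\frac1{2M},\qquad r=\frac{\Delta}{16K},\qquad \Theta=\{0,\Delta,\dots,L-\Delta\}.$$

Times and indices are now read modulo $L$.

*Step 1: pilots.* A pulse of volume $v$ and length $1/2$, once per period $L$, can be made to start at any prescribed time. Take a stream of height $v/K$ from the preceding complete slot of the comb with slot $K$. Send it through a gate of capacity $2v$ built from that comb, with $1\le b-s<2$ in its slots. This uses a total height of at most $7v$. Any finite family of such pulses with total volume at most $\delta/7$ is therefore available.

*Step 2: the main flows.* For each $\varphi\in\Theta$, make two flows $X_\varphi$ and $Y_\varphi$ of rate $r$ on $[\varphi,\varphi+1]+N\mathbb Z$. Each comes from a stream of height $r$ and a gate $[\lfloor\varphi\rfloor-1,\varphi]$ of capacity $r$, whose own flow has rate at most $3r$. Each residue of $\lfloor\varphi\rfloor$ modulo $N$ occurs $K/\Delta$ times. Every tooth thus supplies at most $8rK/\Delta=1/2$, the remaining half of the input.

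*Step 3: moving the pulses.* We maintain positions $p_1<\dots<p_K$ in $\Delta\mathbb Z$, with cyclic gaps of at least three, such that for all $\varphi\in\Theta$:

- $X_\varphi$ consists of pulses of rate $r$ on the intervals $\varphi+[p_i,p_i+1]$;
- $Y_\varphi$ has rate at most $r$, has volume $r$ in each interval $\varphi+[p_i,p_i+1+\Delta]$, and vanishes elsewhere.

Initially $p_i=iN$. If $p_{j+1}-p_j\ge3+\Delta$, two layers of arcs increase $p_j$ by $\Delta$. Each layer has one arc of capacity $r$ for every $\varphi\in\Theta$.

In the first layer, arc $\varphi$ carries $X_\varphi$, $Y_{\varphi+1}$ and a pilot of volume $r\Delta$ within $\varphi+[p_j,p_j+1]$. The portions with $i\ne j$ overlap nothing and pass without delay. By Lemma 4, applied on all arcs of the layer, the $j$th portion of $X_\varphi$ now lies in $\varphi+[p_j,p_j+1+\Delta]$. The $j$th portion of $Y_\varphi$ is a pulse on $\varphi+[p_j+\Delta,p_j+1+\Delta]$.

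In the second layer, arc $\varphi$ carries $Y_\varphi$, $X_{\varphi+1+\Delta}$ and a pilot within $\varphi+[p_j+\Delta,p_j+1+\Delta]$. Again the portions with $i\ne j$ are not delayed. Apply Lemma 4 with time origin $\varphi+p_j+\Delta$. The $j$th portion of each $X_\varphi$ becomes a pulse on $\varphi+[p_j+\Delta,p_j+1+\Delta]$, and that of $Y_\varphi$ lies in $\varphi+[p_j+\Delta,p_j+1+2\Delta]$. Both properties now hold with $p_j+\Delta$ in place of $p_j$.

Move $p_{K-1}$, then $p_{K-2}$, and so on, until $p_i=L-3(K-i)$ for all $i$. This takes at most $2KL/\Delta=4KLM$ layers.

A *set* of pilots has one pilot for each starting time in $\Theta$ and supplies a whole layer. In one layer, the interval containing a pilot keeps its left end and grows by $\Delta$. A set from Step 1 can therefore be used in $M$ successive layers before these lengths exceed one. Hence $4KL$ sets suffice. Their total volume is

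$$4KL\cdot\frac L\Delta\cdot r\Delta=\frac{L^2\Delta}{4}.$$

Since $\delta$ does not depend on $M$, this is at most $\delta/7$ for large $M$.

*Step 4: the output.* Discard the pilots and the flows $Y_\varphi$. Each $X_\varphi$ is a train of $K$ unit pulses with spacing three. An arc of capacity $r/3$ turns it into one pulse of rate $r/3$ and length $3K$.

Now take $K$ as the unit of time. There is one pulse of length three starting at each multiple $\xi$ of $\Delta/K$ modulo $N$. For each $\xi$, let $b=\lceil\xi\rceil+3$ and introduce an arc of capacity $r/8$. Send through it the fraction $(b-\xi+3)/8\in[3/4,7/8]$ of the pulse starting at $\xi-3$. This flow occupies the exit exactly during $[\xi-3,b]$. Also send through it one eighth of the pulse starting at $\xi$, which then leaves at rate $r/8$ on $[b,b+1]$.

Each integer $b$ modulo $N$ arises from $K/\Delta$ values of $\xi$. These streams form a comb of height $(K/\Delta)(r/8)=1/128$. All arcs in Steps 1–4 have load at most $8/N$. □

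**Theorem 2** *Let $0<\rho<1$ and let $K\ge256$ be a power of two. There is a constant $C=C(\rho,K)$ with the following property. For every $n\ge1$, there are a network with at most $Cn$ arcs and a $T$-periodic plan with at most $Cn$ routes, with loads at most $\rho$ and free-flow times less than $T$, such that:*

*(a) Every periodic solution has mean trip time at most $CT$.*

*(b) For every initial state and every $\eta>0$, one can add extra trips of total volume at most $\eta$, all within a finite time, so that the loading eventually has least period $K^nT$ and mean waiting time per trip at least $(K/128)^nT/C$.*

*(c) Alternatively, one can add at most $Cn$ routes with constant departure rates, each beginning with a new arc whose free-flow time may exceed $T$. The load bound and (a) remain valid, and the loading from the empty network behaves as in (b) with no extra trips.*

*Proof* Connect $n$ copies of the device in Lemma 5 in series, with $\theta=T/(4N)$ in every doubler. Scale copy $i\in\{0,\dots,n-1\}$ by $128^{-i}$. Its intended input, comb $i$, has slot $K^iT/N$ and height $128^{-i}$. Finally, send one tooth of comb $n$ through an arc of capacity $128^{-n}/2$.

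To define the routes, form an auxiliary acyclic graph on the teeth of all combs and a sink. Each stream is an edge from its input tooth to its output tooth or to the sink, weighted by its height. A stream that joins an output tooth has the same height at both ends, because its mean flow is conserved and every tooth is active for $1/N$ of the time. Unused height at combs $1,\dots,n$ goes to the sink. The weights form a flow, which decomposes into $O(n)$ weighted paths.

Each path defines a route, whose departure rate is its weight times its tooth of comb $0$. This plan has period $T$, and its total mean demand lies between $1/128$ and $1$. If all routes entering a copy are eventually proportional to their teeth, FIFO preserves their shares within each stream. They are then eventually proportional to their teeth at the next copy, whenever the present copy produces its comb.

The mean flow entering copy $i$ is at most $128^{-i}$. A car uses a bounded number of arcs there and, in a periodic solution, spends at most $2T$ on each by Theorem 1. Summing over $i$ proves (a).

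For (b), treat the $n\log_2K$ doublers in order. Once the input of a doubler is eventually a comb, apply Lemma 3(i) if needed, with volume at most $\eta/(n\log_2K)$. This does not affect the earlier doublers. By Lemma 5 and induction, all combs are produced. All flows eventually have period $K^nT$, and the teeth of comb $n$ have no shorter period. The last arc carries a mean flow of $128^{-n}/N$, and its cars wait half a slot on average. The waiting time incurred there per unit of time is

$$\frac{128^{-n}}N\cdot\frac{K^nT}{2N}=\Big(\frac K{128}\Big)^n\frac T{2N^2}.\tag{5}$$

Dividing by the total mean demand proves (b).

For (c), use Lemma 3(ii) instead. Feed $E_3$ from a new arc of ample capacity whose free-flow time is the required switching time. Then choose the constant rate so small that loads stay below $\rho$, the added demand totals at most one, and its travel time per unit of time in a periodic solution totals at most $T$. The estimates above persist after enlarging $C$. □

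Part (b) applies in particular when the network starts in a periodic solution. The first corollary shows that near-optimality in the periodic model gives no protection. The second shows that unequal capacities are not the cause.

**Corollary 1** *Fix $\varepsilon>0$. The plans in Theorem 2(a, b) can be chosen so that each of their periodic solutions costs at most $1+\varepsilon$ times as much as any periodic solution of any plan with the same origin-destination demand. The cost in the regime of part (b) is larger by a factor $\Omega(2^n)$. The constants now also depend on $\varepsilon$.*

*Proof* Measure cost as travel time incurred per unit of time. Add a separate origin-destination pair with constant demand $C/\varepsilon$, joined by one arc of ample capacity and free-flow time $T/2$. Every plan now costs at least $CT/(2\varepsilon)$, and the periodic solutions of our plan cost at most $CT$ more. Replace $\varepsilon$ by $\varepsilon/2$ and compare with (5). □

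**Corollary 2** *Fix $\alpha>0$ and $0<\rho<1$. There are arbitrarily large instances with unit capacities, loads at most $\rho$ and free-flow times less than $T$, whose periodic solutions have mean trip time $O(T)$, with the following property. From the empty network, extra trips of arbitrarily small total volume lead to a long-run mean waiting time of at least $s^\alpha T$, where $s$ is the number of arcs plus the number of routes.*

*Proof* Each capacity in Theorem 2 is one of finitely many rational constants times $128^{-i}$, with $0\le i\le n$. Multiply all capacities and demands by a suitable constant times $128^n$. The capacities become integers that divide a common integer $D=O(128^n)$.

Replace an arc of capacity $c$ by $c$ parallel unit arcs. Split every route, and the extra trips, into $D$ equal parts, and let part $l$ use copy $l \bmod c$. Each copy carries $1/c$ of every class, so travel times from the empty network are unchanged. The proof of part (a) also still applies. Now $s=O(n128^n)$, and any $K>128^{\alpha+1}$ gives the claim for large $n$. □

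## 4 Bounds for the long-run delay

This section considers an arbitrary plan on a network with $\theta_a\le T$ for all arcs. Let $d$ be the largest number of arcs on a route and $g$ the largest in-degree of a node. Define

$$\bar c=\max_ac_a,\qquad \gamma=\min\Big\{\min_a(c_a-f_a),\ \min_pf_p\Big\},\qquad R=\frac{m\bar c}{\gamma}.$$

Then $R\ge2m\ge2d$.

The idea is to replace the demand by its mean and pass the actual flows repeatedly through the queues. Each pass multiplies the distance from the actual cumulative flows by at most a fixed factor. It also removes a fixed fraction of an entropy. After sufficiently many passes, too little entropy remains to support a long queue. The actual queue can then be long only if the accumulated error is large.

For $u\ge0$ and $f>0$, let $\Psi(u,f)=u\ln(u/f)-u+f$. We use the standard inequalities

$$\Psi(u,f)\ge(\sqrt u-\sqrt f)^2,\qquad \Psi(u,f)\ge ux-f(e^x-1)\quad(x\in\mathbb R).\tag{6}$$

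Part (a) of the next lemma is a form of Bramson's entropy identity [5]. Part (b) limits the transfer of entropy between classes.

**Lemma 6** *Consider one queue on the whole time axis, empty in the distant past. Suppose that its bounded inflow rates $u_k$ equal $f_k$ outside a bounded interval, where $f=\sum_kf_k<c$. Let $I_k=\int\Psi(u_k,f_k)\,dt$, and let $O_k$ be the same integral for the outflow rate. There is a number $D\ge0$ such that:*

*(a) $\sum_kO_k=\sum_kI_k-D$;*

*(b) $\sum_k[O_k-(1+\beta)I_k]_+\le8D/\beta$ for all $0<\beta\le1$;*

*(c) $\sum_kI_k\ge(1-f/c)\,q(t)$ for all $t$.*

*Proof* Let $\lambda=1+q'/c$ be the derivative of the exit time $t+q(t)/c$, and let $u=\sum_ku_k$. Almost everywhere, $\lambda=u/c$ where $q>0$, while $\lambda=1$ and $u\le c$ where $q=0$. Put $v_k=u_k/\lambda$ if $\lambda>0$, and $v_k=0$ otherwise. Then $\sum_kv_k\le c$. Changing variables from exit time to entry time gives

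$$O_k=\int\lambda\Psi(v_k,f_k)\,dt=I_k+\int G_k\,dt,\qquad G_k=-u_k\ln\lambda+f_k(\lambda-1),$$

where $u_k\ln\lambda=0$ if $\lambda=0$. Summation yields

$$\sum_kG_k=-c\Psi(\lambda,1)-(c-f)(\lambda-1).$$

The queue vanishes outside a bounded interval, so $\int(\lambda-1)\,dt=0$. This proves (a) with $D=c\int\Psi(\lambda,1)\,dt$.

For (b), suppose that $\lambda>0$. Write $\mu=\sqrt\lambda$, $x=\sqrt{f_k}$, $y=\sqrt{u_k}$ and $z=\sqrt{v_k}$, so that $y=\mu z$. Using $-\ln\lambda\le2(1/\mu-1)$ and then (6),

$$\begin{aligned}
G_k&\le(\mu-1)\big[(\mu+1)x^2-2\mu z^2\big]\\
&=(\mu-1)^2(x^2+2xz)+2(\mu-1)(x-y)(x+z)\\
&\le\beta(x-y)^2+(1+1/\beta)(\mu-1)^2(x+z)^2\\
&\le\beta\Psi(u_k,f_k)+(4/\beta)(f_k+v_k)\Psi(\lambda,1).
\end{aligned}$$

The final bound also holds if $\lambda=0$, since then $G_k<0$. Integrating and using $\sum_k(f_k+v_k)\le2c$ proves (b).

For (c), choose $s\le t$ with $q(t)=\int_s^t(u-c)$. Apply the second inequality in (6) on $[s,t]$ with $x=\ln(c/f)\ge1-f/c$. It gives

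$$\sum_kI_k\ge xq(t)+(t-s)(cx-c+f)\ge(1-f/c)\,q(t).\qquad\square$$

Since $d\le R$ and $R\ge2$, we can fix an integer $\nu=O(d^2\ln R)$, with an absolute implied constant, such that

$$20R^4(\nu+1)\exp\!\big(-\nu/(64d^2)\big)<1.\tag{7}$$

**Lemma 7** *Consider a loading with initial volume $M_0$. Let $Q>0$, $B=5mQ/\gamma$, $t_0\ge0$ and $\tau_0=\max\{0,t_0-(\nu+1)B\}$. Suppose that no queue exceeds $2Q$ on $[\tau_0,t_0]$ and that some queue is at least $Q$ at time $t_0$. Then*

$$Q\le10(6g)^{\nu+1}\Lambda,$$

*where $\Lambda=\bar cT$ if $\tau_0\ge T$, and $\Lambda=\bar cT+M_0$ otherwise.*

*Proof* Assume the contrary, so that in particular $Q\ge\Lambda$. Normalize the cumulative counts as follows: $U_{(p,1)}(t)=\int_0^th_p$, the difference $U_k-V_k$ is the queued volume of class $k$, and $V_{(p,j)}-U_{(p,j+1)}$ is its travelling volume. During $[\tau_0,t_0]$, the travelling volume on each arc is at most $\Lambda$.

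Every queue is empty at some time in each subinterval of $[\tau_0,t_0]$ of length $B$. Otherwise, some arc $a$ would serve $c_aB$ cars in that subinterval. At most $m(2Q+\Lambda)$ cars are in the network at its start, and at most $f_a(B+T)$ depart during it on routes through $a$. This gives $\gamma B\le4mQ$, a contradiction.

For $0\le i\le\nu+1$, let $\tau_i=\max\{0,t_0-(\nu+1-i)B\}$ and $J_i=[\tau_i,t_0]$. We define auxiliary inflows $U^i_k$ on $J_i$ for $i\le\nu$, and extend them continuously with slope $f_k$ outside $J_i$. Let $V^i_k$ be the outflows obtained by feeding them into each queue separately, as in Lemma 6. On the respective intervals, the definitions are

$$U^i_{(p,1)}(t)=f_pt,\qquad U^0_{(p,j+1)}=V_{(p,j)},\qquad U^{i+1}_{(p,j+1)}=V^i_{(p,j)}.$$

*The error grows at most geometrically.* Let $e_i$ be the maximum, over arcs and over $t\in J_i$, of $\sum_k|U^i_k(t)-U_k(t)|$, where the sum runs over the classes of the arc. The routes starting at the arc contribute at most $\Lambda$, since $|\int_0^th_p-f_pt|\le f_pT$. The other classes come from at most $g$ preceding arcs. Thus $e_0\le(1+g)\Lambda$.

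Let $t\in J_{i+1}$. Either $t-\tau_i\ge B$, so that the actual queue empties in $[\tau_i,t]$, or $\tau_i=0$ and $q(\tau_i)\le M_0\le\Lambda$. The auxiliary queue is empty at $\tau_i$. Lemma 1 therefore gives, for each arc,

$$\sum_k|V^i_k(t)-V_k(t)|\le3e_i+\Lambda.\tag{8}$$

Allowing for the travelling cars, we get $e_{i+1}\le\Lambda+g(3e_i+2\Lambda)\le3g(e_i+\Lambda)$. By induction, $e_i\le(6g)^{i+1}\Lambda$. By (8), the queue lengths of pass $\nu$ differ from the actual ones at time $t_0$ by at most

$$4e_\nu+\Lambda\le5(6g)^{\nu+1}\Lambda<Q/2.$$

Some queue in pass $\nu$ thus has length at least $Q/2$.

*The entropy decays geometrically.* Set

$$\beta=\frac1{2d},\qquad z_j=\frac{d+1-j}d,\qquad w_j=1+\frac\beta8z_j\in[1,2]\qquad(1\le j\le d+1).$$

Let $\Phi_i=\sum_{(p,j)}w_jI^i_{(p,j)}$, where $I^i_k$ and $O^i_k$ are the integrals of Lemma 6 in pass $i$. Note that $(1+\beta)z_{j+1}\le z_j-1/(2d)$. Summing over the classes $k=(p,j)$ of one arc, Lemma 6(a, b) gives

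$$\begin{aligned}
\sum_kw_{j+1}O^i_k&\le\sum_kI^i_k-D+\frac\beta8\Big[(1+\beta)\sum_kz_{j+1}I^i_k+\frac{8D}\beta\Big]\\
&\le\sum_k\Big(w_j-\frac1{32d^2}\Big)I^i_k\le\Big(1-\frac1{64d^2}\Big)\sum_kw_jI^i_k.
\end{aligned}$$

We have $I^{i+1}_{(p,1)}=0$. Also $I^{i+1}_{(p,j+1)}\le O^i_{(p,j)}$, because restriction to $J_{i+1}$ removes a nonnegative part of the integral. Summing over arcs, we obtain $\Phi_{i+1}\le(1-1/(64d^2))\Phi_i$.

The actual outflow rates $v_k$ of an arc have sum at most $\bar c$, and $f_k\ge\gamma$. Hence $\sum_k\Psi(v_k,f_k)\le\bar c(1+\ln R)$, and

$$\Phi_0\le2m\bar c(1+\ln R)(\nu+1)B\le10R^3(\nu+1)Q.$$

By (7), $\Phi_\nu<Q/(2R)$. However, Lemma 6(c), applied to the queue of length at least $Q/2$, gives $\Phi_\nu\ge\gamma Q/(2\bar c)\ge Q/(2R)$. This is a contradiction. □

**Theorem 3** *There is an absolute constant $C_0$ with the following property. For every $T$-periodic plan with loads below one, on a network with free-flow times at most $T$, and for every initial state,*

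$$\limsup_{t\to\infty}\ \max_a\frac{q_a(t)}{c_a}\le T\,R^{\,C_0d^2\ln(2g)}.$$

*If the network starts empty, the bound holds at all times.*

*Proof* Let $q^*=\max_aq_a$. Given $t$, let $t_0$ maximize $q^*$ on $[0,t]$. If $Q=q^*(t_0)$ is positive, Lemma 7 gives $Q\le10(6g)^{\nu+1}(\bar cT+M_0)$. Thus $q^*$ is bounded.

If its upper limit is positive, set $Q=\frac23\limsup q^*$. There are arbitrarily large $t_0$ that satisfy the hypotheses of Lemma 7 with $\tau_0\ge T$. Hence $\limsup q^*\le15(6g)^{\nu+1}\bar cT$. When $M_0=0$, the first paragraph gives this bound at all times. Divide by $c_a\ge\gamma$ and use $\bar c/\gamma\le R$ and $\nu=O(d^2\ln R)$. □

The proof uses periodicity only through bounds on the deviation of cumulative demand from its mean. For rational data, the ratio of the bound to $T$ is at most exponential in a polynomial of the input length. For fixed $d$ and $g$, it is polynomial in $R$.

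The degree of this polynomial cannot be an absolute constant. In Theorem 2, all stream weights are integer multiples of a constant times $128^{-n}$, and the path decomposition can preserve this property. Then $R=O(n128^n)$, whereas the mean waiting time is $\Omega((K/128)^nT)$ and $K$ may be arbitrarily large.

## 5 Conclusion

For FIFO point queues with fixed routes and loads below one, a periodic planning horizon always has a solution, and on acyclic networks this solution is the long-run traffic. With cycles, it can understate the long-run mean trip time by a factor exponential in the number of arcs, even at low load and for a plan that it rates as nearly optimal. Delays nevertheless obey the explicit bound of Theorem 3 when free-flow times are at most one period.

The constructed networks have very large constants and are not meant to resemble road systems. They show that the cost of a periodic solution on a network with cycles is a valid prediction only with a further argument about stability. It remains open whether exponential delay can arise from an empty network with neither extra trips nor long arcs, and what the best exponent in Theorem 3 is.
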